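# Predictive Ceilings

Claude

*Autonomous unpublished manuscript*

### or

### If the innovations to y are IID but not Gaussian, how well can x predict y?

**Abstract**

Let $y_t$ be an ARMA process with IID innovations of finite variance, generated by a linear predictive system with IID disturbances. Robertson and Wright (2012) showed that the predictors can remove at most a fraction $1-\delta^2$ of the univariate forecast error variance, where $\delta\in(0,1)$ is the absolute product of the MA roots, cancelled roots included. We ask how far the law of the innovations lowers this ceiling. For every such law and any number of predictors, we bound the fraction by $(1-\delta)^2$ times a factor that measures the decay of the characteristic function. A matching construction shows that, for two-sided tempered stable innovations of index $\alpha\in(0,2)$ and a fixed number of predictors, the ceiling has exact order $(1-\delta)^{\max(2-\alpha,1)}$ as $\delta\to1$. For Student $t$ innovations the order is $1-\delta$, so the original order cannot be improved. With one predictor and an innovation density proportional to $\exp(-c|x|^p)$, $0<p\le1$, the ceiling is exactly $(1-\delta^p)^{2/p}$.

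## 1 Introduction

Suppose that a stationary series $y_t$ has an invertible ARMA representation with IID innovations. No function of its history can then beat the ARMA forecast. A vector of predictors $\mathbf x_t$ may still do so, because it may carry advance information about the next innovation.

Robertson and Wright (2012, henceforth RW) asked how large this advantage can be. They showed that the proportional reduction in forecast error variance is at most $1-\delta^2$, where $\delta$ is the absolute product of the MA roots. The bound matters most when $\delta$ is near one, as in their application to inflation. RW allow the disturbances of the predictive system to be non-Gaussian, and assume that both these disturbances and the ARMA innovations are IID. Their bound, however, uses only second moments.

In this paper we keep those assumptions and require the system to reproduce the whole law of $y_t$. We obtain three results, all for nonzero MA roots.

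The first is an upper bound in terms of the characteristic function of the innovations. It needs only a finite variance, and its constant does not depend on the number of predictors. It shows that RW's bound can have the right order as $\delta\to1$ only if the characteristic function becomes exponentially small.

The second is a construction of predictors, which shows that the new bound has the right order for tempered stable innovations. For a fixed number of predictors the ceiling is of order $(1-\delta)^{2-\alpha}$ when the index is $\alpha\le1$. Every exponent in $[1,2)$ therefore occurs. For Student $t$ innovations the construction achieves a fixed fraction of RW's bound.

The third gives exact values. With one predictor and a generalized error density of shape $p\le1$, the ceiling is $(1-\delta^p)^{2/p}$. RW's bound is the same expression at $p=2$. For gamma innovations the ceiling is at most $(1-\delta)^2$, whatever the number of predictors.

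Previous work has treated two neighbouring questions. The bounds of RW and of Mitchell, Robertson and Wright (2019) depend only on ARMA parameters. They correspond to the extreme solutions of the second-order stochastic realization problem (Lindquist and Picci, 1979; see van Schuppen, 1989, for the problem of matching a whole law). A separate literature shows that non-Gaussianity identifies a linear filter driven by one shock, or by as many independent shocks as observables (Cheng, 1992; Gouriéroux, Monfort and Renne, 2020). These results exclude the nonfundamental representation with which RW attain their bound. They do not cover predictive systems, which have several arbitrarily dependent shocks and one observable. We know of no published quantitative bound for such systems that uses the innovation law.

Section 2 sets out the model and Section 3 states the results. Section 4 gives examples, Section 5 discusses limitations, and Section 6 concludes. Proofs are in the Appendix.

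## 2 ARMA Representations and Predictive Systems

### 2.1 The ARMA representation

Let $y_t$ be the stationary solution of

$$\lambda(L)y_t=\theta(L)\varepsilon_t,\qquad \lambda(L)=\prod_{i=1}^r(1-\lambda_iL),\qquad \theta(L)=\prod_{i=1}^r(1-\theta_iL), \tag{1}$$

where both polynomials have real coefficients. Two assumptions are maintained throughout.

**Assumption A1:** *The $\varepsilon_t$ are IID with law $F$, mean zero and variance one.*

**Assumption A2:** *$|\lambda_i|<1$ and $0<|\theta_i|<1$ for every $i$.*

Roots may be complex or repeated, and the two polynomials may have common factors. Write

$$\delta=\prod_{i=1}^r|\theta_i|,\qquad \eta=1-\delta^2,\qquad \varphi(t)=Ee^{it\varepsilon_1},\qquad \Psi(t)=\log\frac1{|\varphi(t)|}\in[0,\infty].$$

A *factor* of $F$ is a law $F_1$ such that $F=F_1*F_2$ for some law $F_2$.

### 2.2 A predictive system

A predictive system with $r$ predictors is a stationary solution of

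$$y_t=\boldsymbol\beta'\mathbf x_{t-1}+u_t,\qquad \mathbf x_t=\Lambda\mathbf x_{t-1}+\mathbf v_t. \tag{2}$$

Here $\Lambda$ is a stable real $r\times r$ matrix, and $\mathbf w_t=(u_t,\mathbf v_t')'$ is IID with mean zero and finite variance. The components of $\mathbf w_t$ may depend on each other in any way.

As RW observe, $\det(I-\Lambda L)y_t$ is a moving average of order at most $r$. If a system has more predictors than the minimal ARMA order requires, the extra roots appear as common factors in (1). They must be counted in $\delta$. A zero MA root would allow $\mathbf x_t$ to reveal $\varepsilon_{t+1}$, which is why A2 excludes it.

## 3 The Predictive Space for a Given Innovation Law

**Definition 1** ***(The predictive space and its ceiling)*** *Let $\mathbb P_{\lambda,\theta,F}$ be the set of systems (2) with $r$ predictors and $\det(I-\Lambda L)=\lambda(L)$ whose output has the same law as the process (1). The gain of such a system is $\Delta=1-\operatorname{var}(u_t)$. The ceiling $\Delta_{\max}$ is the supremum of $\Delta$ over $\mathbb P_{\lambda,\theta,F}$.*

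If $R_F^2$ is the $R^2$ of the fundamental ARMA forecast, the predictive regression has

$$R^2=R_F^2+(1-R_F^2)\Delta .$$

In this notation RW's Proposition 1 reads

$$0\le\Delta\le\eta . \tag{3}$$

For Gaussian $F$ the upper bound is attained.

### 3.1 An upper bound for every law

**Proposition 1** ***(The characteristic function bounds the gain)***

*a) There is an absolute constant $C$ such that, for every $F$, $r$, $\lambda$ and $\theta$ satisfying A1 and A2,*

$$\Delta_{\max}\le C\eta^2\left(1+\eta\int_0^{1/\eta}\Psi(t)\,dt\right). \tag{4}$$

*b) If in addition $Ee^{s|\varepsilon_1|}<\infty$ for all $s<s_0$, then*

$$\Delta_{\max}\le\frac4{T^2}\sup_{|t|\le T}\Psi(t)\qquad\text{for }0<T\le\frac{s_0\delta}{1-\delta}. \tag{5}$$

**Proof.** See Appendix A.3. ■

To see the idea, let $d$ be the part of $\varepsilon_1$ that the predictors reveal at date 0. When $\delta$ is near one, $d$ leaves a trace in many later innovations. It can therefore be estimated from $\varepsilon_2,\varepsilon_3,\dots$, with an error independent of $d$. Reweighting probabilities by an exponential of this estimate tilts the law of $d$, but leaves the law of $\varepsilon_1$ unchanged. So a wide range of exponential tilts of $d$ must all be factors of $F$. Unless $F$ is very smooth, this forces $d$ to be small.

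For heavy-tailed $F$ the exponential weight need not be integrable. Part a) therefore uses a truncated median of many independent estimates. The theorem of Marcus, Spielman and Srivastava (2015) supplies these estimates with no loss in $r$.

**Corollary 1** *If $\int_0^T\Psi=o(T^2)$, then $\Delta_{\max}/\eta\to0$ as $\delta\to1$, uniformly in $r$ and in the roots. This holds for every $F$ whose support is bounded on one side.*

The first statement follows directly from (4). For the second, after a translation $\varphi$ is the boundary value of a nonzero bounded analytic function on a half-plane. Hence $\int\Psi(t)(1+t^2)^{-1}dt<\infty$, which implies the condition.

### 3.2 A matching construction

**Proposition 2** ***(Smooth fat-tailed innovations can be predicted)*** *Let $0<\alpha\le1$. Suppose that $F$ has a factor with a positive smooth density $f$ satisfying*

$$|f^{(j)}(x)|\le(Aj^{1/\alpha})^jf(x)\qquad\text{for all }x\in\mathbb R,\ j\ge1. \tag{6}$$

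*Then for every root with $|\theta_i|\ge1/2$, real or complex, some system in $\mathbb P_{\lambda,\theta,F}$ has*

$$\Delta\ge c_\alpha A^{-2}(1-|\theta_i|)^{2-\alpha},$$

*where $c_\alpha>0$ depends only on $\alpha$.*

**Proof.** See Appendix A.4. ■

The hidden state is a sum of small jumps. Each jump is offset by a small change in the conditional law of the current prediction error. Condition (6) ensures that these changes can be made while keeping probabilities nonnegative. The resulting system reproduces the law of $y_t$ exactly.

**Corollary 2** ***(The exact order of the ceiling)*** *Let $F$ be infinitely divisible with no Gaussian part. Suppose that, for some $\alpha\in(0,2)$ and positive constants $c_1,c_2,c_3$, its Lévy density satisfies*

$$\ell(x)\ge c_1|x|^{-1-\alpha}e^{-c_2|x|}\quad(x\ne0),\qquad \ell(x)\le c_3|x|^{-1-\alpha}\quad(0<|x|\le1).$$

*Put $\kappa=\max(2-\alpha,1)$. There are positive constants $c_F,C_F$, depending only on $F$, such that whenever $\delta\ge1/2$,*

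$$c_F\left(\frac{1-\delta}{r}\right)^{\kappa}\le\Delta_{\max}\le C_F(1-\delta)^\kappa . \tag{7}$$

*The same holds with $\kappa=1$ if $F$ is a standardized Student $t$ law with more than two degrees of freedom.*

**Proof.** See Appendix A.5. ■

The class includes the two-sided tempered stable laws of Carr, Geman, Madan and Yor (2002) with index in $(0,2)$. The parameter $\alpha$ is the Blumenthal–Getoor index. Within this class the exponent is set by the activity of the small jumps, and the weight of the tails affects only the constants.

### 3.3 Exact ceilings

**Proposition 3** ***(Generalized error and gamma innovations)***

*a) Let $r=1$, and let $F$ have density proportional to $\exp(-c|x|^p)$ with $0<p\le1$. Then*

$$\Delta_{\max}=(1-\delta^p)^{2/p},$$

*and the ceiling is attained.*

*b) Let $F$ be a standardized gamma law of any shape. Then, for every $r$,*

$$\Delta_{\max}\le(1-\delta)^2 .$$

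*This value is attained if the shape is an integer and $\theta(L)=1-\delta L^r$.*

**Proof.** See Appendix A.6. ■

For Laplace innovations and one predictor, RW's bound thus exceeds the true ceiling by exactly the factor $(1+\delta)/(1-\delta)$.

## 4 Illustrative Examples

### 4.1 An analytical example: predicting an IID exponential series

Fix $\theta\in(0,1)$. In each period draw a unit exponential variable $E_t$. Independently, set

$$(u_t,v_t)=\begin{cases}(E_t,\,0)&\text{with probability }\theta,\\ (0,\,(1-\theta)E_t)&\text{with probability }1-\theta.\end{cases} \tag{8}$$

Let $x_t=\theta x_{t-1}+v_t$ and $y_t=x_{t-1}+u_t$. The predictor is the exponential autoregression of Gaver and Lewis (1980). Appendix A.6 shows that $y_t$ is an IID unit exponential sequence. Nevertheless $x_{t-1}$ predicts it with $R^2=(1-\theta)^2$. By Proposition 3, no system (2) with a single predictor of this persistence does better.

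### 4.2 Some magnitudes

The standardized symmetric variance-gamma law of shape $a$ has $\varphi(t)=(1+t^2/2a)^{-a}$ and $s_0=\sqrt{2a}$. With $\xi=\delta/(1-\delta)$, inequality (5) gives

$$\Delta_{\max}\le2\xi^{-2}\log(1+\xi^2)$$

for every $a$ and $r$. Table 1 compares the bounds.

**Table 1. Limits on the gain, in per cent**

| Innovation law | Status | $\delta=0.85$ | $\delta=0.95$ | $\delta=0.98$ |
|---|---|---|---|---|
| Gaussian (RW) | exact, any $r$ | 27.75 | 9.75 | 3.96 |
| Symmetric variance-gamma | upper bound, any $r$ | 21.80 | 3.26 | 0.65 |
| Gamma | upper bound, any $r$ | 2.25 | 0.25 | 0.04 |
| Laplace | exact, $r=1$ | 2.25 | 0.25 | 0.04 |

RW use the MA(1) estimate $\theta=0.85$ for changes in inflation, taken from Stock and Watson (2007), to place the single-predictor $R^2$ between 0.419 and 0.581. If the innovations were IID Laplace, the sharp upper limit would be 0.433. This is an illustration, not an estimate of the law of inflation.

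The ceiling also restricts the correlation between the disturbances. Let $y_t$ be IID, with one predictor of persistence $\theta$, normalized so that $\beta=1$. Zero autocorrelation requires $\operatorname{cov}(u_t,v_t)=-\theta\Delta$, so

$$\operatorname{corr}(u_t,v_t)^2=\frac{\theta^2\Delta}{(1-\Delta)(1-\theta^2)} .$$

At $\theta=0.98$ the correlation can reach $-1$ if $y_t$ is Gaussian. If $y_t$ is Laplace, its absolute value is below $0.1$.

## 5 Discussion

The improvements use serial independence of both $\varepsilon_t$ and $\mathbf w_t$. If the system disturbances need only be serially uncorrelated, RW's nonfundamental representation attains (3) for every $F$. Also, a general non-Gaussian system need not have IID ARMA innovations, so A1 is a real restriction on $y_t$.

The results concern population laws. Gamma laws of large shape are close to the Gaussian, yet their ceiling stays at or below $(1-\delta)^2$. The ceiling is therefore discontinuous in $F$. Applying the bounds to a finite sample requires a maintained assumption about the innovation law.

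Three gaps remain. The constant that our proof gives in (4) is very large, so numerical work should use (5) or Proposition 3. For Laplace innovations with several predictors, our upper bounds exceed $(1-\delta)^2$ by a logarithmic factor, which may be unnecessary. Finally, we have not determined the best dependence on $r$ in the lower bound of (7).

## 6 Conclusions

Under the IID assumptions of RW, the ARMA parameters do not determine the largest possible forecasting gain, even in order of magnitude. For a fixed number of predictors, their bound has the right order for Student $t$ innovations. It is too large by a power of $1-\delta$ for gamma innovations and for tempered stable innovations of index below one. For the tempered stable laws, the correct power is determined by the smoothness of the innovation density.

# Appendix

## A Proofs and Derivations

### A.1 Two reductions

Let $V\subset\ell^2$ be the $r$-dimensional space of real sequences $(h_k)_{k\ge0}$ satisfying $\theta(L)h_k=0$ for $k\ge r$. The shift $(Sh)_k=h_{k+1}$ maps $V$ to itself and has eigenvalues $\theta_i$ there. Define $b_k\in V$ by $\langle b_k,h\rangle=h_k$. Then $\sum_{k\ge0}b_kb_k'=I$ on $V$.

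**Lemma 1** *For any system in $\mathbb P_{\lambda,\theta,F}$,*

$$(\varepsilon_{1+k})_{k\ge0}=h+N,$$

*where $h$ is a mean-zero random element of $V$, independent of $N$. Moreover $N_0=u_1$, and $d=h_0$ has variance $\Delta$.*

**Proof.** The sequence $\varepsilon_t=\theta(L)^{-1}\lambda(L)y_t$ is a causal linear filter of $\mathbf w_t$, with contemporaneous term $u_t$. Let $h_k$ collect the terms of $\varepsilon_{1+k}$ dated 0 or earlier, and let $N_k$ collect the rest. These are independent. Next,

$$\theta(L)\varepsilon_t=\lambda(L)u_t+\boldsymbol\beta'\operatorname{adj}(I-\Lambda L)\mathbf v_{t-1}$$

involves only $\mathbf w_t,\dots,\mathbf w_{t-r}$. For $t\ge r+1$ it has no terms dated 0 or earlier, so $h\in V$. Finally, $\varepsilon_1=d+u_1$ gives $\operatorname{var}(d)=\Delta$. ■

We record a consequence that includes RW's bound. The function $B(z)=\prod_i(z-\theta_i)/(1-\theta_iz)=\sum B_kz^k$ has real coefficients and modulus one on the unit circle. Thus $\sum B_k^2=1$ and $B_0^2=\delta^2$. Since $B(S)h=0$ for $h\in V$,

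$$h_0=h_0-B_0\sum_kB_kh_k=\sum_ka_kh_k,\qquad\text{with }\sum_ka_k^2=\eta .$$

So $d$ is an independent summand of $\sum a_k\varepsilon_{1+k}$, which gives (3). Applying the identity to $S^kh$ gives $|h_k|^2\le\eta\|h\|^2$, that is,

$$\|b_k\|^2\le\eta\qquad\text{for all }k. \tag{9}$$

**Lemma 2** *Let $\vartheta$ be one of the $\theta_i$. Put $\mathbb K=\mathbb R$ if $\vartheta$ is real, and $\mathbb K=\mathbb C$ otherwise. Let $H$ be a $\mathbb K$-valued variable of finite variance, and let $(u,v)\in\mathbb R\times\mathbb K$ be independent of $H$. Suppose that*

$$(u+\operatorname{Re}H,\ v+\vartheta H)\quad\text{has law}\quad F_1\otimes\operatorname{law}(H) \tag{10}$$

*for a factor $F_1$ of $F$. Then some system in $\mathbb P_{\lambda,\theta,F}$ has $\Delta=\operatorname{var}(\operatorname{Re}H)$.*

**Proof.** Adding an independent variable to $u$, we may take $F_1=F$. The variables $u$ and $v$ have finite variance by (10), and we may centre $H$, $u$ and $v$.

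Take IID copies $(u_t,v_t)$, and put $H_t=\sum_{j\ge0}\vartheta^jv_{t-j}$ and $\varepsilon_t=u_t+\operatorname{Re}H_{t-1}$. Iterating the second coordinate of (10) shows that $H_t$ has the law of $H$.

Suppose that $H_{n-1}$ is independent of $(\varepsilon_1,\dots,\varepsilon_{n-1})$. Then so is $(\varepsilon_n,H_n)$, which is a function of $(H_{n-1},u_n,v_n)$. By (10) its two coordinates are independent. By induction and stationarity, the $\varepsilon_t$ are IID with law $F$.

Define $y_t$ by (1). Since $\theta(L)/(1-\vartheta L)$ is a polynomial of degree $r-1$,

$$\lambda(L)y_t=\theta(L)u_t+\operatorname{Re}\left[\frac{\theta(L)}{1-\vartheta L}v_{t-1}\right]=u_t+\sum_{j=1}^rz_{j,t-j}, \tag{11}$$

where each $z_{j,t}$ is a real linear function of $(u_t,v_t)$. Write $\lambda(L)=1-\sum_{j=1}^r\phi_jL^j$. Set $x_{r+1,t}=0$ and

$$x_{j,t}=\phi_jy_t+z_{j,t}+x_{j+1,t-1},\qquad j=r,\dots,1 .$$

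Then $y_t=x_{1,t-1}+u_t$. Substituting this for $y_t$ gives (2), with $\Lambda$ the companion matrix of $\lambda$. The gain is $1-\operatorname{var}(u)=\operatorname{var}(\operatorname{Re}H)$. ■

### A.2 Estimating $d$ from later innovations

Call a function $\Gamma$ of a sequence $(x_k)_{k\ge0}$ an *estimator* if it depends on finitely many coordinates, all with $k\ge1$, and satisfies $\Gamma(x+h)=\Gamma(x)+h_0$ for all $h\in V$. By Lemma 1, its value at $(\varepsilon_{1+k})_{k\ge0}$ is $d+\Gamma(N)$. This value is independent of $\varepsilon_1$.

**Lemma 3** *For every $0<\xi<\delta/(1-\delta)$ there is a linear estimator $\sum c_kx_k$ with $|c_k|<1/\xi$ for all $k$.*

This is a statement about power series with bounded coefficients and prescribed zeros. Related convexity and volume arguments appear in Shmerkin and Solomyak (2006).

**Proof.** The set $Z=\{\sum_{k\ge0}c_kb_k:|c_k|\le1\}$ is a symmetric convex body in $V$. Let $S^*$ be the adjoint of $S$ on $V$. Since $S^*b_k=b_{k+1}$,

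$$Z=S^*Z+[-b_0,b_0],\qquad \operatorname{vol}(S^*Z)=\delta\operatorname{vol}(Z).$$

Let $\xi^*$ be the largest number with $\xi^*b_0\in S^*Z$. By symmetry and convexity, every chord of $S^*Z$ parallel to $b_0$ has length at most $2\xi^*\|b_0\|$. Adding the segment lengthens each such chord by $2\|b_0\|$. Therefore

$$\operatorname{vol}(Z)\ge(1+1/\xi^*)\,\delta\operatorname{vol}(Z),$$

and $\xi^*\ge\delta/(1-\delta)$.

Thus $b_0=\sum_{k\ge1}c_kb_k$ with $|c_k|\le(1-\delta)/\delta$. Truncate the series, and express the small remainder in the basis $b_1,\dots,b_r$. ■

**Lemma 4** *If $\eta\le10^{-5}$, there is an even integer $m$ with $1/(968\eta)<m\le1/(484\eta)$, and there are $2m$ linear estimators on disjoint sets of coordinates, each with squared coefficients summing to at most $1/16$.*

We use Corollary 1.5 of Marcus, Spielman and Srivastava (2015), in the following form. If finitely many vectors satisfy $\sum z_kz_k'=I$ and $\|z_k\|\le a$, they can be split into two groups, each with $\|\sum z_kz_k'\|\le(2^{-1/2}+a)^2$. Repeated halving of this kind was used by Nitzan, Olevskii and Ulanovskii (2016).

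**Proof.** For a finite set $J\subset\{1,2,\dots\}$ put $G_J=\sum_{k\in J}b_kb_k'$. Say that $J$ has *level* $x$ if $G_J\succeq x^2\eta I$. By (9), the set $\{1,\dots,n\}$ has level $x_0=(2\eta)^{-1/2}$ for large $n$.

Let $J$ have level $x\ge4$. Apply the quoted result to the vectors $G_J^{-1/2}b_k$, whose norms are at most $1/x$. The upper bound for each group is a lower bound for the other. So both groups $J'$ satisfy

$$G_{J'}\succeq\left(\tfrac12x^2-\sqrt2\,x-1\right)\eta I\succeq\left(x/\sqrt2-2\right)^2\eta I .$$

The new level $x'=x/\sqrt2-2$ satisfies $x'+7\ge(x+7)/\sqrt2$.

Let $j$ be the largest integer with $2^{-j/2}x_0\ge11$. The levels remain at least 4 through $j$ rounds of halving. This gives $2m=2^j$ disjoint sets of level 4, with $m$ in the stated range. For each set define

$$\Gamma_J(x)=\sum_{k\in J}\langle G_J^{-1}b_0,b_k\rangle x_k .$$

Then $\Gamma_J(h)=h_0$ for $h\in V$. The squared coefficients sum to $\langle G_J^{-1}b_0,b_0\rangle\le1/16$. ■

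### A.3 Proof of Proposition 1

Let $K$ be the cumulant generating function of a mean-zero variable, and suppose it is analytic on $|\zeta|\le T$. Integrating its Taylor series term by term gives

$$K''(0)=-\frac4{\pi T^2}\int_0^{2\pi}\operatorname{Re}K(Te^{i\omega})\sin^2\omega\,d\omega=-\frac{24}{\pi T^6}\iint_{s^2+t^2\le T^2}t^2\operatorname{Re}K(s+it)\,ds\,dt. \tag{12}$$

It therefore suffices to bound $\operatorname{Re}K$ from below. Estimating factors through their generating functions in the complex plane is a classical method (Linnik and Ostrovskii, 1977).

**Part b).** We may assume that the supremum in (5) is finite and, by a limit, that $T<s_0\delta/(1-\delta)$. Lemma 3 gives $Y=\sum c_k\varepsilon_{1+k}=d+W$, with a finite moment generating function on a neighbourhood of $[-T,T]$. The same finiteness then holds for the independent summands $d$ and $W$.

Now $Y$ is independent of $\varepsilon_1=d+u_1$, and $d$ is independent of $(u_1,W)$. Computing $Ee^{it\varepsilon_1+sY}$ in two ways gives

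$$Ee^{(s+it)d}\;Ee^{itu_1+sW}=\varphi(t)\,Ee^{sd}\,Ee^{sW}.$$

Hence $|Ee^{(s+it)d}|\ge|\varphi(t)|\,Ee^{sd}\ge|\varphi(t)|$. The cumulant generating function of $d$ is thus analytic on the disc, with $\operatorname{Re}K(s+it)\ge-\Psi(t)$. The first identity in (12) gives (5).

**Part a).** For $\eta>10^{-5}$ the claim follows from (3). Otherwise evaluate the estimators of Lemma 4 at the innovations. This gives $2m$ independent variables of mean zero and variance at most $1/16$, with $m>100$. Put $T=m/8$.

*Step 1: a median and a mean.* Let $Y$ be the $(m/2)$th smallest of the first $m$ variables, and let $X$ be the average of the other $m$. Both are values of estimators, and $Y$, $X$ and $\varepsilon_1$ are independent.

If $|Y|>x$, at least $m/2$ of the variables exceed $x$ in absolute value. Chebyshev's inequality gives the usual median-of-means bound (Nemirovsky and Yudin, 1983; see Hsu and Sabato, 2016, for regression):

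$$P(|Y|>x)\le2^m(16x^2)^{-m/2}=(2x)^{-m}.$$

For $|t|\le T$ we also have

$$|Ee^{itX}|\ge\left(1-\frac{t^2}{32m^2}\right)^m\ge e^{-m/1000}. \tag{13}$$

*Step 2: truncation.* Let $D$ be $d$ plus a constant, chosen so that $W=Y-D$ has median zero. Put $U=\varepsilon_1-D$. Then $D$ is independent of $(W,U,X-D)$, and

$$P(|D|>x)\le2P(|Y|>x)\le2(2x)^{-m}. \tag{14}$$

The event $G=\{|D|\le1,\ |W|\le2\}$ is contained in $\{|Y|\le3\}$. Its complement is contained in $\{|D|>1\}\cup\{|Y|>1\}$, and so has probability at most $3\cdot2^{-m}$. Define

$$M(\zeta)=E[e^{\zeta D};|D|\le1],\qquad Q(s)=E[e^{sY};|Y|\le3].$$

Let $|s|,|t|\le T$. Then $Q(s)\ge e^{-T}/2$, and

$$M(s+it)\,E[e^{itU+sW};|W|\le2]=E[e^{it\varepsilon_1+sY};G].$$

The right side differs from $\varphi(t)Q(s)$ by at most $3e^{3T}2^{-m}$. The second factor on the left has modulus at most $E[e^{sW};|W|\le2]\le Q(s)/M(s)$. It follows that

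$$\frac{|M(s+it)|}{M(s)}\ge|\varphi(t)|-6e^{4T}2^{-m}\ge|\varphi(t)|-\tfrac12e^{-m/1000}.$$

The same argument applies with $X$ in place of $\varepsilon_1$. Using (13) and taking the better of the two bounds,

$$\frac{|M(s+it)|}{M(s)}\ge\tfrac12\max\{|\varphi(t)|,\ e^{-m/1000}\}>0. \tag{15}$$

*Step 3: the variance.* Let $\mu=E[D\mid|D|\le1]$, and let $K$ be the cumulant generating function of $D-\mu$ given $|D|\le1$. By (15), $K$ is analytic on $|\zeta|\le T$. Since $K(s)\ge0$ for real $s$, we have $\operatorname{Re}K(s+it)\ge-\log2-\Psi(t)$. The second identity in (12) gives

$$K''(0)\le\frac{96}{\pi T^3}\int_0^T(\log2+\Psi(t))\,dt .$$

Since $|\mu|\le1$, integrating (14) gives

$$\Delta\le E(D-\mu)^2\le K''(0)+4E[D^2;|D|>1]\le K''(0)+16\cdot2^{-m}.$$

Finally $1/(7744\eta)<T<1/\eta$, and $2^{-m}$ is at most an absolute constant times $\eta^2$. This proves (4). ■

### A.4 Proof of Proposition 2

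Let $\vartheta=\theta_i$, $\rho=|\vartheta|$ and $q=1-\rho$. Let $\mathbb K$ be as in Lemma 2, with real dimension $n\in\{1,2\}$.

*Step 1: weights.* For $x\in\mathbb K$ put

$$\nu(x)=\frac{e^{-|x|}}{|x|^n(1+|x|)^2},\qquad \nu_\rho(x)=\frac{e^{-|x|/\rho}}{|x|^n(1+|x|/\rho)^2}.$$

The density $\nu_\rho$ is the image of $\nu$ under $x\mapsto\vartheta x$. With $\gamma=(1+1/\rho)/2$ and $a\in\{\alpha,1\}$, define the integrable functions

$$p_a(x)=|x|^{a-n}(1+|x|)^{-2},\qquad \omega_a(x)=p_a(x)e^{-\gamma|x|}.$$

There is a constant $K$, depending only on $\alpha$, such that

$$\omega_1*\omega_a\le K\omega_1. \tag{16}$$

By the triangle inequality it suffices to check this for $\int p_1(x-y)p_a(y)\,dy$. Where $|x-y|\ge|x|/2$, we have $p_1(x-y)\le8p_1(x)$, and $p_a$ is integrable. On the remaining ball, $p_a(y)\le16|x|^{a-1}p_1(x)$, and the integral of $p_1(x-y)$ is at most $2\pi\min(|x|,1)$. Since $|x|^{a-1}\min(|x|,1)\le1$, (16) follows.

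For $t\ge0$ we have $e^{-t}-e^{-t/\rho}=2e^{-\gamma t}\sinh(qt/2\rho)\ge qte^{-\gamma t}$. Therefore

$$\nu-\nu_\rho\ge q\,\omega_1. \tag{17}$$

*Step 2: the hidden state.* Set

$$J=\frac{q^{-\alpha}}{12K},\qquad b=\Big(4\sum_{j\ge1}j^{1/\alpha}2^{1-j}\Big)^{-1}<\tfrac12 .$$

Let $Z$ have characteristic function $\exp\big(J\int(e^{i\langle z,x\rangle}-1)\nu(x)\,dx\big)$, and put $H=(bq/A)Z$. Then

$$\operatorname{var}(\operatorname{Re}H)=(bq/A)^2J\int(\operatorname{Re}x)^2\nu(x)\,dx\ge c_\alpha A^{-2}q^{2-\alpha}.$$

Put $\tau(x)=(bq/A)\operatorname{Re}(x/\vartheta)$, so that $\operatorname{Re}H=\tau(\vartheta Z)$. Since $\rho\ge1/2$ and $1/\rho-\gamma=q/2\rho$,

$$A|\tau(x)|\le2bq|x|\le q|x|,\qquad |x|^ae^{A|\tau(x)|}\nu_\rho(x)\le\omega_a(x). \tag{18}$$

Let $\hat f$ be the characteristic function of $f$. After rescaling the second coordinate, (10) holds provided that

$$\Phi(s,z)=\frac{\hat f(s)\,Ee^{i\langle z,Z\rangle}}{Ee^{is\tau(\vartheta Z)+i\langle z,\vartheta Z\rangle}}$$

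is a characteristic function. We can write

$$\Phi=\hat f(s)\,\exp\Big(-J\!\int e^{i\langle z,x\rangle}(e^{is\tau(x)}-1)\nu_\rho\,dx\Big)\,\exp\Big(J\!\int(e^{i\langle z,x\rangle}-1)(\nu-\nu_\rho)\,dx\Big). \tag{19}$$

*Step 3: the signed part.* Write $D_\tau f(w)=f(w-\tau)-f(w)$. For $w\in\mathbb R$, let $g_{j,w}$ be the density of the image, under $(x_1,\dots,x_j)\mapsto\sum x_l$, of the signed measure

$$\frac{(-J)^j}{j!}\,\frac{D_{\tau(x_1)}\cdots D_{\tau(x_j)}f(w)}{f(w)}\prod_{l=1}^j\nu_\rho(x_l)\,dx_l .$$

Put $A_j=Aj^{1/\alpha}$. By (6), $f(w+t)\le e^{A|t|}f(w)$, and $|f^{(k)}|\le A_j^kf$ for $k\le j$. Write $D_{\tau_l}$ as an integral of a derivative when $l=1$ or $A_j|\tau_l|\le1$. Bound each of the other differences by the sum of its two terms. This gives

$$\frac{|D_{\tau_1}\cdots D_{\tau_j}f(w)|}{f(w)}\le e^{A\sum|\tau_l|}\,A_j|\tau_1|\prod_{l=2}^j2(A_j|\tau_l|)^\alpha .$$

Now use (18), then (16), and then $j^{j-1}/j!\le e^{j-1}$:

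$$|g_{j,w}|\le\frac{J^j}{j!}\,2bq\,j^{1/\alpha}(2jq^\alpha K)^{j-1}\omega_1\le2bqJ\,j^{1/\alpha}2^{1-j}\omega_1 .$$

With $\mu=qJ\omega_1$, the sum $g_w=\sum_jg_{j,w}$ therefore satisfies

$$|g_w|\le\mu/2\qquad\text{for every }w. \tag{20}$$

Let $\iota$ be the unit mass at the origin of $\mathbb K$. Expand the first exponential in (19); the bounds above justify termwise integration. The product of the first two factors in (19) is then the Fourier transform of the finite signed measure $f(w)\,dw\,(\iota+g_w)(dx)$.

*Step 4: positivity.* Let $\Pi=\iota+\sum_{k\ge1}\mu^{*k}/k!$. By (17), $J(\nu-\nu_\rho)-\mu\ge0$. So the last factor in (19) is a positive multiple of the transform of $\Pi$, times a characteristic function.

By (16), $\Pi*\mu\le e^{KqJ}\mu\le2\mu$, because $KqJ\le1/12$. With (20), this gives

$$\Pi*(\iota+g_w)\ge\iota+\mu-\tfrac12\Pi*\mu\ge0 .$$

Hence $\Phi$ is the transform of a nonnegative measure, of mass $\Phi(0,0)=1$. Lemma 2 completes the proof. ■

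### A.5 Proof of Corollary 2

*Upper bound.* For $\kappa=1$ use (3). For $\alpha<1$,

$$\Psi(t)=\int(1-\cos tx)\,\ell(x)\,dx\le C(1+|t|^\alpha),$$

so (4) gives $\Delta_{\max}\le C'\eta^{2-\alpha}$. In both cases $\eta\le2(1-\delta)$.

*Lower bound.* All roots have modulus at least $\delta\ge1/2$, and some root has $1-|\theta_i|\ge(1-\delta)/r$. It thus suffices to find a factor satisfying (6) with index $\min(\alpha,1)$. For $1<\alpha<2$ we have $|x|^{-1-\alpha}\ge|x|^{-2}e^{-|x|}$, so we may assume $\alpha\le1$.

For large $B$ and small $c>0$,

$$\ell(x)\ge\frac{e^{-B|x|}}{|x|}+c|x|^{-1-\alpha}1_{\{|x|\le1\}}.$$

The first term is the Lévy density of the Laplace law $f_1(x)=\frac B2e^{-B|x|}$. The second defines a symmetric law with an entire moment generating function $M_2$, and

$$|M_2(s+it)|\le M_2(s)\exp\Big(-c\int_{-1}^1\frac{1-\cos tx}{|x|^{1+\alpha}}dx\Big)\le C_se^{-c'|t|^\alpha}.$$

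Fourier inversion along $s=\pm(B+1)$ shows that this law has a smooth density $f_2$, with

$$|f_2^{(j)}(x)|\le Ce^{-(B+1)|x|}\int(B+1+|t|)^je^{-c'|t|^\alpha}dt\le(A'j^{1/\alpha})^je^{-(B+1)|x|}$$

for $j\ge1$. The density $f=f_1*f_2$ is a factor of $F$, and

$$|f^{(j)}(w)|\le f_1(w)\int e^{B|x|}|f_2^{(j)}(x)|\,dx,\qquad f(w)\ge f_1(w)\int e^{-B|x|}f_2(x)\,dx .$$

This proves (6).

A Student density has the form $f(x)\propto(k^2+x^2)^{-a}$. For real $x$ and complex $|w|\le k/2$, we have $|x+w\pm ik|\ge|x\pm ik|/2$. Thus $|f(x+w)|\le4^af(x)$. Cauchy's estimate gives $|f^{(j)}|\le4^aj!(2/k)^jf$, which implies (6) with $\alpha=1$. ■

### A.6 Proof of Proposition 3

**Part a), upper bound.** Write $\theta=\theta_1$, and let $f$ be the density of $F$. We condition on residuals, in the manner of Pitman (1939).

In Lemma 1 we have $h_k=\theta^kd$. Hence the event

$$G_a=\{|\varepsilon_{1+k}-\theta^k\varepsilon_1|\le a\ \text{ for }1\le k\le n\}$$

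depends only on $N$. It has positive probability for $a>0$. Given $G_a$, the variable $d$ keeps its law and remains independent of $u_1$. Therefore $\Delta\le\operatorname{var}(\varepsilon_1\mid G_a)$.

The conditional density of $\varepsilon_1$ is proportional to

$$f(x)\prod_{k=1}^n\frac1{2a}\int_{-a}^af(\theta^kx+w)\,dw .$$

This is bounded by a constant times $f(x)$, uniformly in $a$. As $a\to0$ it tends to a multiple of $\exp(-c|x|^p\sum_{k=0}^n\delta^{pk})$. Dominated convergence gives $\Delta\le(\sum_{k=0}^n\delta^{pk})^{-2/p}$. Let $n\to\infty$.

**Part a), attainment.** Let $H$ have density $g(x)\propto\exp(-c|x|^p/(1-\delta^p))$. Its variance is $(1-\delta^p)^{2/p}$.

Since $p\le1$, $g$ is completely monotone in $|x|$, and so is a mixture of Laplace densities. Thus $\hat g(z)=\int a^2(a^2+z^2)^{-1}\pi(da)$ for a probability measure $\pi$. This is a Stieltjes function of $z^2$. The reciprocal of a nonzero Stieltjes function is a Bernstein function (Schilling, Song and Vondraček, 2012, Theorem 7.3). Hence $1/\hat g(z)=1+\psi(z^2)$, where $\psi$ is a Bernstein function with $\psi(0)=0$.

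The functions $e^{-t\psi(z^2)}$ are the characteristic functions of a convolution semigroup $P_t$, that of a subordinated Brownian motion. As measures, $g=\int_0^\infty e^{-t}P_t\,dt$. Consequently

$$e^{-t}P_t*g\le g, \tag{21}$$

and this holds everywhere by continuity.

On each line $x\mapsto(x,\theta x+w)$, the product density $f\otimes g$ is a constant multiple of

$$g(x)^{1-\delta^p}\,g(x+w/\theta)^{\delta^p}.$$

By Hölder's inequality, a weighted geometric mean of functions satisfying (21) also satisfies it. Let $\tilde P_t$ be the image of $P_t$ under $x\mapsto(x,\theta x)$. It follows that

$$\frac{f\otimes g-e^{-t}\tilde P_t*(f\otimes g)}{1-e^{-t}}$$

is a probability density. Its characteristic function is

$$\hat f(s)\hat g(z)\,\frac{1-\exp(-t/\hat g(s+\theta z))}{1-e^{-t}},$$

which tends to $\hat f(s)\hat g(z)/\hat g(s+\theta z)$ as $t\to0$. The limit is continuous, so by Lévy's continuity theorem it is the characteristic function of some pair $(u,v)$. This is (10), and Lemma 2 applies.

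**Part b), upper bound.** Let $s_0$ be the rate of the standardized gamma law. For $\xi<\delta/(1-\delta)$, take $Y=\sum c_k\varepsilon_{1+k}=d+W$ from Lemma 3. Change the probability measure by a weight proportional to

$$\exp\big(s_0\xi(Y-\varepsilon_1)\big)=\exp\big(s_0\xi(W-u_1)\big).$$

The weight is integrable because $\xi|c_k|<1$.

The right-hand form shows that $d$ keeps its law and remains independent of $u_1$. The left-hand form shows that $\varepsilon_1$ becomes a shifted gamma variable of the same shape, with rate $s_0(1+\xi)$. Its variance is $(1+\xi)^{-2}$. Hence $\Delta\le(1+\xi)^{-2}$. Letting $\xi\uparrow\delta/(1-\delta)$ gives $\Delta\le(1-\delta)^2$.

**Part b), attainment.** Take $(u,v)$ as in (8) with $\theta=\delta$. Near the origin its moment generating function is

$$\frac\delta{1-s}+\frac{1-\delta}{1-(1-\delta)z}=\frac{1-(1-\delta)(s+\delta z)}{(1-s)\,(1-(1-\delta)z)} .$$

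So (10) holds with $H$ exponential of mean $1-\delta$ and a unit exponential first marginal. The ratio of their variances is $(1-\delta)^2$. Adding independent copies gives every integer shape. After standardizing, Lemma 2 settles the case $r=1$. Its proof also verifies the example in Section 4.1.

For $\theta(L)=1-\delta L^r$, interleave $r$ independent copies of this construction, so that $\varepsilon_t=u_t+H_{t-r}$ and $H_t=\delta H_{t-r}+v_t$. The $\varepsilon_t$ are again IID with law $F$, and

$$\theta(L)\varepsilon_t=u_t+(v_{t-r}-\delta u_{t-r}).$$

This has the form (11). The last step in the proof of Lemma 2 gives a system with $r$ predictors and gain $(1-\delta)^2$. ■
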